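\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Deb}{\mathsf{Debias}}
\newcommand{\Val}{\mathsf{Value}}
\newcommand{\Grad}{\mathsf{Grad}}

\title{Depth-Free Stochastic Multi-Level Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic compositions of $K$ smooth residual layers of scale $1/K$. The layers may depend on a data point or a task, and different data points may interact at every level, so the objective can contain $K$ nested conditional expectations. Existing multi-level methods visit every level in every iteration. We construct an exactly unbiased gradient estimator whose variance and expected number of layer evaluations are bounded independently of the depth, the dimension and the number of data points. A second estimator does the same for gradient differences. Together they reduce the multi-level problem to a single-level one. As a result, $\Oh(1/\epsilon^3)$ layer evaluations in total suffice to find an $\epsilon$-stationary point at any depth, and we prove a matching lower bound. The complexity improves to $\Oh(1/\epsilon^2)$ for convex objectives and to $\Oh(1/(\mu\epsilon))$ under the $\mu$-Polyak-{\L}ojasiewicz (PL) condition with $\epsilon\le\mu$. The reduction uses four bounded derivatives. When the expectations are unconditional, we obtain the same depth-free rates under mean-squared smoothness.
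\end{abstract}

\section{Introduction}
In stochastic multi-level compositional optimization, the objective is $F=f_K\circ\cdots\circ f_1$, and each $f_i$ is an expectation that can only be sampled. The central question of the area is how much harder this is than the case $K=1$. \citet{smvr} showed that the dependence on the accuracy is the same. Their SMVR method takes $\Oh(1/\epsilon^3)$, $\Oh(1/\epsilon^2)$ and $\Oh(1/(\mu\epsilon))$ iterations for non-convex, convex and PL objectives. Depth still has a price, however. Every iteration evaluates all $K$ levels, and the constants in the analysis grow exponentially with $K$.

In many problems with large $K$, each level is a small step: an inner-loop update, a time step, or a residual block. We consider the following model. Each \emph{site} $s$ (a data point, a task, a token or a vertex) carries a state $x_i(s)$, with $x_0(s)=g_0(w;s)$ for a parameter $w\in\R^d$. For $i=1,\dots,K$,
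\begin{equation}\label{eq:model}
\begin{aligned}
y_i(s)&=\E_{s',\xi}\big[q_i(w,x_{i-1}(s),x_{i-1}(s');\xi)\big],\\
x_i(s)&=x_{i-1}(s)+\tfrac1K\,\E_{\xi}\big[g_i(w,x_{i-1}(s),y_i(s);\xi)\big],\\
F(w)&=\E_{s,\xi}\big[f(w,x_K(s);\xi)\big].
\end{aligned}
\end{equation}
The laws of $s'$ and $\xi$ may depend on $i$ and $s$. The set of sites may be infinite, and consecutive layers need not resemble each other. The scale $1/K$ is the largest order that keeps $F$ uniformly Lipschitz over the class: with scale $\alpha$ and $g_i=\tanh$, the derivative of the composition at zero is $(1+\alpha)^K$.

With one site and no $y_i$, we get the problem of \citet{smvr} with residual layers:
\begin{equation}\label{eq:one}
x_0=w,\qquad x_i=x_{i-1}+\tfrac1K\E_\xi[g_i(x_{i-1};\xi)],\qquad F(w)=\E_\xi[f(x_K;\xi)].
\end{equation}
With many sites, \eqref{eq:model} describes the population risk of a residual network or a discretized neural ODE, and $K$-step model-agnostic meta-learning (MAML) over a distribution of tasks. The term $y_i$ describes message passing, attention-type averaging, and layers that use population statistics. With this term, each level nests one more conditional expectation.

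This leads to the following question.
\begin{center}
\shadowbox{\begin{minipage}{0.88\textwidth}\it
Can a multi-level problem be solved with the same total number of oracle calls as a single-level problem, up to a factor that does not depend on the number of levels?
\end{minipage}}
\end{center}
We prove that it can for the model \eqref{eq:model}. Our method, Recursive Debiasing (RD), writes each state as an expectation over a random earlier layer and removes the resulting bias recursively. Two facts make this work. First, we give a debiasing step that turns finite-variance inputs into finite-variance outputs, so it can be iterated without limit. Second, the recursion survives for $m$ steps only if $m$ random layer indices decrease, which has probability at most $1/m!$. This outweighs any constant branching factor.

Our contributions are as follows, and Table~\ref{tab} compares them with earlier bounds.
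\begin{enumerate}
\item We construct unbiased estimators of $\nabla F(w)$ and $\nabla F(w')-\nabla F(w)$ with second moments $\Oh(1)$ and $\Oh(\|w'-w\|^2)$. Each uses $\Oh(1)$ first-order layer evaluations in expectation, for every $K$ (Theorem~\ref{thm:red}).
\item We obtain all three rates of SMVR as bounds on the \emph{total} number of layer evaluations, with no dependence on $K$ and no logarithms (Theorems~\ref{thm:nc} and~\ref{thm:pl}). For problem \eqref{eq:one}, mean-squared smoothness is enough (Theorem~\ref{thm:mss}).
\item We show that $1/\epsilon^3$ is optimal in this class at every depth (Theorem~\ref{thm:low}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Layer evaluations needed to find an $\epsilon$-stationary point. $C_K$ is a constant that grows with $K$, and MSS means mean-squared smoothness. The earlier methods neither assume nor exploit residual layers.}\label{tab}
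\medskip
\begin{tabular}{llll}
\toprule
Method & Expectations & Assumptions & Complexity\\
\midrule
MML \citep{mml} & unconditional & smooth & $C_K/\epsilon^4$\\
Nested-SPIDER \citep{zx} & unconditional & smooth samples & $\Oh(K^4/\epsilon^3)$\\
SMVR \citep{smvr} & unconditional & MSS & $C_K/\epsilon^3$\\
\midrule
\textbf{Theorem~\ref{thm:mss}} & unconditional & residual, MSS & $\Oh(1/\epsilon^3)$\\
\textbf{Theorem~\ref{thm:nc}} & conditional & residual, $C^4$ samples & $\Oh(1/\epsilon^3)$\\
\textbf{Theorem~\ref{thm:low}} & either & residual, $C^4$ samples & $\Omega(1/\epsilon^3)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We review compositional optimization first, and then the Monte Carlo methods on which our estimator builds.

\subsection{Multi-Level Compositional Optimization}
Stochastic gradient methods were developed for two levels by \citet{wfl} and for $K$ levels by \citet{ywf}. \citet{csy} obtained the rate $1/\epsilon^4$ at every fixed depth, and \citet{mml} obtain it without mean-squared smoothness. The rate $1/\epsilon^3$ is due to \citet{zx}, who use large batches, and to \citet{smvr}, who use the STORM estimator of \citet{storm}. It matches the single-level lower bound of \citet{arj}. Conditional inner expectations were studied by \citet{cso} and, for several stages, by \citet{shk}. For multi-step MAML, the bounds of \citet{jyl} are linear in the number of inner steps. We know of no earlier bound for \eqref{eq:model} or \eqref{eq:one} that has the optimal rate and is independent of $K$.

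\subsection{Debiasing and Random Depth}
Randomized telescoping sums remove the bias of a convergent sequence of estimators \citep{mcl,rg}. \citet{bg} applied them to functions of a mean, and \citet{bgilz} and \citet{gk} to two-level gradients. The closest estimator to ours is that of \citet{sw}, who apply the idea recursively to a fixed number of nested expectations. Their moment assumptions and constants grow with the depth. Our debiasing step combines the same telescoping with a sample-split one-step estimator \citep{schick} and the robust selection rule of \citet{ny}.

Recursion over random times comes from numerical methods for semilinear PDEs. Branching diffusions are unbiased, but need a short horizon or a small polynomial nonlinearity \citep{hl}. Multilevel Picard methods allow any horizon and Lipschitz nonlinearities, but they are biased and have cost $\epsilon^{-2-\delta}$ for any $\delta>0$ \citep{mlp}. In deep learning, stochastic depth \citep{sd} drops layers at random, which changes the objective. \citet{ba} obtain horizon-independent guarantees for loops whose successive approximations converge quickly. Sampling layers is also related to randomized Euler schemes \citep{jn}.

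\section{The Proposed Method}
We state the assumptions and explain the obstacle. We then construct the estimators and derive the rates. All proofs are in the appendix.

\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a linear or multilinear map, and $\|X\|_{2}=(\E\|X\|^2)^{1/2}$. The letter $c$ denotes positive absolute constants, which may change between occurrences. All maps and sampling kernels are measurable, and $0<\epsilon\le1$.

An \emph{oracle call} draws a sample from one of the laws in \eqref{eq:model}, or returns the value and one vector--Jacobian product of one sampled map at one point. As usual in variance reduction, a sample may be queried at several points.

We minimize $\Phi=F+\Psi$, where $\Psi$ is a known regularizer, possibly zero. We include $\Psi$ because a smooth, non-constant, globally Lipschitz function cannot satisfy the PL condition on $\R^d$.

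\begin{definition}
A random point $w$ is $\epsilon$-stationary if $\E\|\nabla\Phi(w)\|\le\epsilon$, and $\epsilon$-optimal if $\E\Phi(w)-\inf\Phi\le\epsilon$. The complexity of an algorithm is its expected number of oracle calls.
\end{definition}

\begin{ass}[Smooth layers]\label{a:smooth}
There is $\Lambda\ge1$ such that, for every sample, the maps $g_0,g_i,q_i,f$ are $C^4$ with derivatives of orders one to four bounded by $\Lambda$. Moreover, $\|g_i\|\le\Lambda$ and $\|q_i\|\le\Lambda$ for $i\ge1$.
\end{ass}

\begin{ass}[Initial point]\label{a:init}
$\nabla\Psi$ is $\Lambda$-Lipschitz, $\|\nabla\Psi(w_0)\|\le\Lambda$, and $\Phi(w_0)-\inf\Phi\le\Delta$.
\end{ass}

The notation $\Oh(\cdot)$ hides factors that depend only on $\Lambda$. Our estimator applies to a wider class than \eqref{eq:model}, and the proof uses this generality.

\begin{definition}\label{d:nested}
A \emph{nested system} with parameters $(r,\Lambda)$, where $r,\Lambda\ge1$, is a family of vector-valued functions $u(\sigma;\cdot)$, indexed by nodes $\sigma$, such that
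\begin{equation}\label{eq:nested}
u(\sigma;w)=\E_{\xi\sim P_\sigma}\big[h_\xi(w,u_\xi(w))\big],\qquad u_\xi(w)=\big(u(\sigma_1;w),\dots,u(\sigma_{r(\xi)};w)\big).
\end{equation}
The sample $\xi$ determines the map $h_\xi$ and the $r(\xi)\in\{0,\dots,r\}$ children $\sigma_k$. Nodes have heights in a finite set of integers, and children are lower than their parent. One node, the root, is never a child. Every other node satisfies
\[
\E\|h_\xi(w,u_\xi(w))-u(\sigma;w)\|^2\le\Lambda^2\quad\text{for all }w.
\]
The system has \emph{order} $p$ if every $h_\xi$ is $C^p$ with derivatives of orders $1,\dots,p$ bounded by $\Lambda$. Its \emph{growth function} is
\[
\N(z)=\sup_\sigma\sum_{m\ge0}z^mN_m(\sigma),\qquad N_0=1,\quad N_{m+1}(\sigma)=\E\sum_kN_m(\sigma_k).
\]
\end{definition}

Thus $N_m(\sigma)$ is the expected size of generation $m$ when each node draws one sample. The growth function takes the place of the depth in our bounds.

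\begin{lemma}\label{l:growth}
Under Assumption~\ref{a:smooth}, the function $F$ in \eqref{eq:model} is the root of a nested system of order four with parameters $(2,2\Lambda)$. For every $K$ and $z\ge1$, its growth function satisfies $\N(z)\le3ze^{4z^2}$. One call to this system costs at most two oracle calls.
\end{lemma}

\subsection{The Challenge}
Unrolling \eqref{eq:model} gives
\begin{equation}\label{eq:unroll}
x_i(s)=g_0(w;s)+\E_{j,\xi}\big[\mathbf 1\{j\le i\}\,g_j(w,x_{j-1}(s),y_j(s);\xi)\big],
\end{equation}
where $j$ is uniform on $\{1,\dots,K\}$. One random layer would therefore give an unbiased estimate, if its arguments were known. They are not, and substituting estimates for them introduces bias. Reducing the bias by averaging makes the branching factor grow as $\epsilon\to0$.

Telescoping removes the bias at constant expected cost. However, its correction terms are quadratic in the sampling error. The standard analysis therefore bounds the second moment of the output by a higher moment of the input. Moments are lost at every step of the recursion, and our recursion has no depth bound that is uniform in $K$. We need a step that loses none.

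\subsection{Recursive Debiasing}
Suppose that we can draw independent copies of $X$, where $\E X=\bar x$ and $\E\|X-\bar x\|^2\le n$ for a known integer $n\ge1$. We want to estimate $\varphi(\bar x)$.

A \emph{level-$l$ mean} is the average of $2^ln$ fresh copies of $X$. To form a \emph{level-$l$ pilot}, draw five level-$l$ means, and select the one around which the smallest ball contains three of the five. Define
\begin{equation}\label{eq:T}
T_l(a,Y)=\varphi(a)+\frac{\varphi(a+\tau(Y-a))-\varphi(a)}{\tau},\qquad\tau=\frac{2^{-l}}{1+\|Y-a\|^2}.
\end{equation}
This is a finite-difference version of $\varphi(a)+\nabla\varphi(a)(Y-a)$. The pilot $a$ is biased, but it has a finite fourth moment. The mean $Y$ may have heavy tails, but it enters linearly, up to a small deterministic error. Algorithm~\ref{alg:deb} telescopes these estimates.

\begin{algorithm}[t]
\caption{$\Deb(\varphi,X)$}\label{alg:deb}
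\begin{algorithmic}
\STATE Draw $L\ge1$ with $\Pr(L=l)=p_l:=(2^{3/2}-1)2^{-3l/2}$
\STATE Draw independent pilots $a_0,a,a'$ of levels $0,L,L-1$
\STATE Draw independent means $Y_0,Y,Y'$ of levels $0,L-1,L-1$
\STATE Set $D_L=T_L\big(a,\tfrac12(Y+Y')\big)-\tfrac12T_{L-1}(a',Y)-\tfrac12T_{L-1}(a',Y')$
\STATE Return $T_0(a_0,Y_0)+D_L/p_L$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:deb}
Let $\varphi$ and $\nabla\varphi$ be $B$-Lipschitz, and let $\E\|X-\bar x\|^2\le n$. Then $Z=\Deb(\varphi,X)$ satisfies
\[
\E Z=\varphi(\bar x),\qquad\|Z-\varphi(\bar x)\|_2\le108B.
\]
It evaluates $\varphi$ at most eight times. The number of copies of $X$ that it uses depends only on $L$, and has mean at most $44n$.
\end{lemma}

Algorithm~\ref{alg:rd} applies this step at every node. The procedure $\Val(\sigma)$ estimates $u(\sigma;w)$. The procedure $\Grad(\sigma,\lambda)$ estimates $\nabla u(\sigma;w)^\top\lambda$ by passing a vector down a random tree. No Jacobian matrix is estimated, which keeps the bounds free of the dimension.

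\begin{algorithm}[t]
\caption{Recursive Debiasing at a point $w$}\label{alg:rd}
\begin{algorithmic}
\STATE Set $V=(109\Lambda)^2$ and $n=\lceil rV\rceil$. Every call uses fresh randomness.
\STATE Given $\xi$, one copy of $X_\xi$ is $(\Val(\sigma_1),\dots,\Val(\sigma_{r(\xi)}))$.
\STATE If $r(\xi)=0$, replace $\Deb$ by one exact evaluation.
\smallskip
\STATE $\Val(\sigma)$:
\STATE \quad Draw $\xi\sim P_\sigma$ and return $\Deb(h_\xi(w,\cdot),X_\xi)$
\smallskip
\STATE $\Grad(\sigma,\lambda)$:
\STATE \quad Draw $\xi\sim P_\sigma$ and set $(\lambda_0,\lambda_1,\dots,\lambda_{r(\xi)})=\Deb(\nabla h_\xi(w,\cdot)^\top\lambda,X_\xi)$,
\STATE \quad\quad where $\lambda_0$ is the block for $w$ and $\lambda_k$ is the block for child $k$
\STATE \quad Return $\lambda_0+\sum_{k\ge1}\Grad(\sigma_k,\lambda_k)$
\end{algorithmic}
\end{algorithm}

For gradient differences, we observe that the values and difference quotients of a nested system form another nested system on the same tree. Running $\Grad$ on that system gives the second estimator.

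\begin{theorem}\label{thm:red}
Let $F$ be the scalar root of a nested system of order four. Set $z=cr^5\Lambda^2$ for a large enough absolute constant $c$, and $C=(z\N(z))^3$. For all $w,w'$, there are estimators $\widehat G(w)$ and $\widehat D(w,w')$, each using at most $C$ calls to the system in expectation, such that
\begin{align*}
\E\widehat G(w)&=\nabla F(w),&\E\|\widehat G(w)\|^2&\le C,\\
\E\widehat D(w,w')&=\nabla F(w')-\nabla F(w),&\E\|\widehat D(w,w')\|^2&\le C\|w'-w\|^2.
\end{align*}
In particular, for the model \eqref{eq:model} under Assumption~\ref{a:smooth}, these statements hold with $C=\exp(c\Lambda^4)$, for every depth, every dimension and every set of sites.
\end{theorem}

\noindent\textbf{Remark:} The estimator $\widehat G$ needs only three derivatives. It is an ordinary unbiased stochastic gradient with bounded variance. Hence every guarantee proved for such an oracle, including those for adaptive, proximal and projection-free methods, transfers to \eqref{eq:model} at a cost independent of $K$. Apart from the oracle, the estimators perform only vector operations, whose number is proportional to the number of calls.

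We now use the two estimators in a STORM-type update \citep{storm}:
\begin{equation}\label{eq:storm}
v_0=\widehat G(w_0),\qquad v_t=(1-\beta_t)\big(v_{t-1}+\widehat D(w_{t-1},w_t)\big)+\beta_t\widehat G(w_t).
\end{equation}
Write $\tilde v_t=v_t+\nabla\Psi(w_t)$. For non-convex objectives we take normalized steps $w_{t+1}=w_t-\eta\tilde v_t/\|\tilde v_t\|$, with $0/0=0$, and return a uniformly random iterate.

\begin{theorem}\label{thm:nc}
Consider \eqref{eq:model} under Assumptions~\ref{a:smooth} and~\ref{a:init}. With $\beta_t=\eta=\Theta(\epsilon^2)$, this method finds an $\epsilon$-stationary point with complexity $\Oh((1+\Delta)/\epsilon^3)$.
\end{theorem}

\noindent\textbf{Remark:} Every iteration, including the first, makes $\Oh(1)$ calls in expectation. When $K$ is much larger than the complexity bound, most layers are never evaluated.

\subsection{Faster Convergence under Stronger Conditions}
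As in \citet{smvr}, a stage-wise schedule gives better rates under further conditions. We take steps $w_{t+1}=w_t-\eta\tilde v_t$ and halve $\beta$ after each stage. The parameters are given in Appendix~\ref{s:rates}.

\begin{definition}
$\Phi$ satisfies the $\mu$-PL condition if $\|\nabla\Phi(w)\|^2\ge2\mu(\Phi(w)-\inf\Phi)$ for all $w$.
\end{definition}

\begin{theorem}\label{thm:pl}
Consider \eqref{eq:model} under Assumptions~\ref{a:smooth} and~\ref{a:init}. If $\Phi$ satisfies the $\mu$-PL condition with $0<\mu\le1$, an $\epsilon$-optimal point can be found with complexity
\[
\Oh\Big(\frac1{\mu\epsilon}+\frac1{\mu^{3/2}\sqrt\epsilon}\Big).
\]
If $\Phi$ is convex and has a minimizer within distance $R\ge1$ of $w_0$, the complexity is $\Oh(R^3/\epsilon^2)$.
\end{theorem}

\noindent\textbf{Remark:} The first bound is $\Oh(1/(\mu\epsilon))$ for $\epsilon\le\mu$, which is the regime treated by \citet{smvr}. The orders $1/(\mu\epsilon)$ and $1/\epsilon^2$ are the classical single-level ones \citep{aga}. No layer is assumed to be convex or monotone.

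\section{Depth-Free Rates under Mean-Squared Smoothness}
For problem \eqref{eq:one}, there is only one trajectory, and it can be tracked from one iteration to the next. This removes the need for higher derivatives and gives smaller constants.

\begin{ass}\label{a:mss}
In \eqref{eq:one}, the samples $g_i(x;\xi)$, $\nabla g_i(x;\xi)$ and $\nabla f(x;\xi)$ are unbiased for $g_i(x)$, $\nabla g_i(x)$ and $\nabla f(x)$. Each of them, denoted by $S(x;\xi)$, satisfies $\|S(x;\xi)\|_2\le\Lambda$ and $\|S(x;\xi)-S(x';\xi)\|_2\le\Lambda\|x-x'\|$, where $\Lambda\ge1$.
\end{ass}

Let $G=\Lambda e^\Lambda$, and let $\Pi$ be the projection onto the unit ball. Backpropagation computes $\nabla F(w)=G\lambda_0$ from
\[
\lambda_K=\nabla f(x_K)/G,\qquad\lambda_{i-1}=\lambda_i+\tfrac1K\nabla g_i(x_{i-1})^\top\Pi(\lambda_i).
\]
The projection has no effect here, because $\|\lambda_i\|\le(1+\Lambda/K)^Ke^{-\Lambda}\le1$. It serves the same purpose as the Jacobian projection in SMVR.

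List the $M=2K+1$ operations of this computation in order: the forward increments $g_i(x)/K$, the loss gradient $\nabla f(x)/G$, and the backward increments $\nabla g_i(x)^\top\Pi(\lambda)/K$. Denote operation $j$ by $h_j$ and its argument by $z_j$, and put $z_{M+1}=\lambda_0$. Then
\begin{equation}\label{eq:volterra}
z_k(w)=A_kw+\sum_{j<k}B_{kj}h_j(z_j(w)),\qquad k=1,\dots,M+1,
\end{equation}
where each $A_k$ and $B_{kj}$ is zero or a coordinate embedding.

Set $\pi_j=1/3$ for the loss and $\pi_j=1/(3K)$ otherwise. Let $a=5\Lambda$ and $b=8a^2e^{2a}$. Layer-Sampled SMVR stores an estimate $\hat h_k^t$ of each output. At time $t$, for $k=1,\dots,M$ in order, it draws a Poisson$(b\pi_k)$ number of fresh samples $\xi$ and sets
\begin{equation}\label{eq:ls}
\begin{aligned}
\hat z_k^t&=A_kw_t+\sum_{j<k}B_{kj}\hat h_j^t,\\
\hat h_k^t&=(1-\beta_t)\hat h_k^{t-1}+\frac1{b\pi_k}\sum_\xi\big[h_k(\hat z_k^t;\xi)-(1-\beta_t)h_k(\hat z_k^{t-1};\xi)\big].
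\end{aligned}
\end{equation}
We take $\beta_0=1$, so no initialization is needed. The gradient estimate is $v_t=G\hat z_{M+1}^t$, with $\hat z_{M+1}^t$ given by the first line.

\begin{theorem}\label{thm:mss}
Consider \eqref{eq:one} under Assumptions~\ref{a:init} and~\ref{a:mss}. With \eqref{eq:ls} in place of \eqref{eq:storm}, the conclusions of Theorems~\ref{thm:nc} and~\ref{thm:pl} hold, with hidden constants at most $e^{c\Lambda}$.
\end{theorem}

\noindent\textbf{Remark:} Only $b$ samples are drawn per iteration in expectation, and they can be drawn without scanning the layers. The sums in \eqref{eq:ls} are prefix sums. A sparse binary tree with a common scale factor maintains them in $\Oh(\log(K+1))$ vector operations per sample.

\section{Lower Bound}
Our assumptions are stronger than those of \citet{arj}, so their lower bound does not apply directly. The next theorem shows that the exponent three is still optimal.

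\begin{theorem}\label{thm:low}
There are absolute constants $\Lambda,\Delta,c>0$ such that the following holds for all $\epsilon\le c$ and $K\ge1$. Suppose that a randomized algorithm finds an $\epsilon$-stationary point of every instance of \eqref{eq:one} that satisfies Assumptions~\ref{a:smooth}--\ref{a:mss} with $\Psi=0$. Then its complexity is at least $c/\epsilon^3$ on some such instance. If $K\ge1/\epsilon^2$, the same bound holds for noise-free instances of \eqref{eq:model} with one site under Assumptions~\ref{a:smooth} and~\ref{a:init}.
\end{theorem}

\noindent\textbf{Remark:} The proof adapts known ideas: the chain of \citet{cdhs}, the noise gating of \citet{arj}, and the hiding of one direction across many components, as in the finite-sum bounds of \citet{ptj} and \citet{wu}. We give it in full because we need all four derivatives, and the layer values, to be bounded at once.

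\section{Conclusion}
For smooth residual layers of scale $1/K$, a multi-level problem reduces to a single-level problem with overhead independent of the depth. This holds even when every level nests a conditional expectation. The resulting complexity $\Theta(1/\epsilon^3)$ is optimal.

The results have three limits. The constant in Theorem~\ref{thm:red} is very large, so the theorem determines the order of the complexity and does not yet give a practical method. Conditional problems need four derivatives in our analysis. Finally, the bounds are most informative when $w$ is shared across layers or sets the initial state. If each layer has its own parameter block, the gradient with respect to these blocks already has Euclidean norm $\Oh(K^{-1/2})$.

\appendix

\section{Proof of Theorem~\ref{thm:red}}
We prove the two lemmas from the main text. We then treat values, gradients and gradient differences in turn.

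\begin{proof}[Proof of Lemma~\ref{l:growth}]
Besides the root, take nodes $\mathsf X(i,s)$ and $\mathsf Y(i,s)$, with values $x_i(s)$ and $y_i(s)$ and heights $2i$ and $2i-1$.
\begin{itemize}
\item The node $\mathsf X(i,s)$ uses \eqref{eq:unroll}. If $j>i$, its map is $g_0(w;s)$ and it has no children. Otherwise its map is $g_0+g_j$, and its children are $\mathsf X(j-1,s)$ and $\mathsf Y(j,s)$.
\item The node $\mathsf Y(j,s)$ has map $q_j$, and children $\mathsf X(j-1,s)$ and $\mathsf X(j-1,s')$.
\item The root has map $f$ and the single child $\mathsf X(K,s)$.
\end{itemize}
All derivatives of orders one to four are bounded by $2\Lambda$. The variance bound holds because $g_0(w;s)$ is fixed given the node, and $g_j,q_j$ are bounded.

Let $S_i=\sup_s\sum_mz^mN_m(\mathsf X(i,s))\ge1$, so that $S_0=1$. The corresponding sum for $\mathsf Y(j,s)$ is at most $1+2zS_{j-1}$. Hence, for $z\ge1$,
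\[
S_i\le1+\frac zK\sum_{j\le i}\big(S_{j-1}+1+2zS_{j-1}\big)\le1+\frac{4z^2}K\sum_{j\le i}S_{j-1}.
\]
By induction, $S_i\le(1+4z^2/K)^i\le e^{4z^2}$. The sums for the remaining nodes are at most $1+2ze^{4z^2}\le3ze^{4z^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:deb}]
A level-$l$ mean has variance at most $v=2^{-l}$. We first bound the fourth moment of a level-$l$ pilot $a$.

Let $\varrho$ be the third smallest distance from the five means to $\bar x$. Three of the means lie within $\varrho$ of $\bar x$, and hence within $2\varrho$ of each other. So the selected ball has radius at most $2\varrho$. It contains three of the five means, and therefore one of those three. Thus $\|a-\bar x\|\le3\varrho$.

By Chebyshev's inequality and independence, $\Pr(\varrho>t)\le10(v/t^2)^3$. It follows that
\[
\E\|a-\bar x\|^4\le81\int_0^\infty4t^3\min\{1,10v^3t^{-6}\}\,dt=243\cdot10^{2/3}v^2\le(34v)^2.
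\]

Now let $Y$ be a level-$l$ mean independent of $a$, and define
\[
R_l(a,Y)=T_l(a,Y)-\varphi(\bar x)-\nabla\varphi(\bar x)(Y-\bar x).
\]
We can write
\begin{align*}
R_l(a,Y)={}&\big[T_l(a,Y)-\varphi(a)-\nabla\varphi(a)(Y-a)\big]\\
&+\big[\varphi(a)+\nabla\varphi(a)(\bar x-a)-\varphi(\bar x)\big]+\big(\nabla\varphi(a)-\nabla\varphi(\bar x)\big)(Y-\bar x).
\end{align*}
The three terms have norms at most $B\tau\|Y-a\|^2/2\le Bv/2$, $B\|a-\bar x\|^2/2$ and $B\|a-\bar x\|\|Y-\bar x\|$. Using independence for the last one,
\begin{equation}\label{eq:R}
\|R_l(a,Y)\|_2\le Bv\big(\tfrac12+17+\sqrt{34}\big)\le24B2^{-l}.
\end{equation}
In particular, $t_l:=\E T_l(a,Y)=\varphi(\bar x)+\E R_l(a,Y)$ converges to $\varphi(\bar x)$.

Let $D_l$ denote $D_L$ conditioned on $L=l$. The average of two independent level-$(l-1)$ means is a level-$l$ mean, so $\E D_l=t_l-t_{l-1}$. The constant and linear terms cancel in $D_l$, and only the remainders are left. By \eqref{eq:R}, $\|D_l\|_2\le72B2^{-l}$. Therefore
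\[
\E Z=t_0+\sum_{l\ge1}\E D_l=\varphi(\bar x),\qquad
\E\Big\|\frac{D_L}{p_L}\Big\|^2\le\frac{(72B)^2}{2^{3/2}-1}\sum_{l\ge1}2^{-l/2}\le(83B)^2.
\]
Also $\|T_0(a_0,Y_0)-\varphi(\bar x)\|_2\le B+24B$. Adding the two bounds gives $108B$.

The algorithm evaluates four expressions of the form \eqref{eq:T}. It draws $(6+8.5\cdot2^L)n$ copies of $X$, and $\E2^L=3+\sqrt2$. The mean number of copies is thus less than $44n$.
\end{proof}

We use the following fact several times. It is proved by unrolling the inequality, which terminates because there are finitely many heights. For a nonnegative function $A$ on the nodes,
\begin{equation}\label{eq:tree}
A(\sigma)\le\alpha+\zeta\,\E\sum_kA(\sigma_k)\ \text{ for all }\sigma\quad\Longrightarrow\quad\sup_\sigma A(\sigma)\le\alpha\N(\zeta).
\end{equation}
By induction on the height and dominated convergence, each $u(\sigma;\cdot)$ is $C^1$, and \eqref{eq:nested} can be differentiated under the expectation. The chain rule gives $\|\nabla u(\sigma;w)\|\le\Lambda(1+\E\sum_k\|\nabla u(\sigma_k;w)\|)$. By \eqref{eq:tree},
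\begin{equation}\label{eq:J}
\|\nabla u(\sigma;w)\|\le J:=\Lambda\N(\Lambda).
\end{equation}

\begin{lemma}\label{l:val}
In a system of order two, let $\sigma$ be a node other than the root. Then $\Val(\sigma)$ has mean $u(\sigma;w)$ and variance at most $V$. It makes at most $9\N(44n)$ calls to the system in expectation.
\end{lemma}
\begin{proof}
We use induction on the height. Given $\xi$, the vector $X_\xi$ has mean $u_\xi(w)$ and variance at most $rV\le n$. By Lemma~\ref{l:deb}, the output has conditional mean $h_\xi(w,u_\xi(w))$ and conditional variance at most $(108\Lambda)^2$. This is also true when there are no children. By Definition~\ref{d:nested}, the mean is $u(\sigma;w)$, and the total variance is at most $\Lambda^2+(108\Lambda)^2\le V$.

The number of copies of $X_\xi$ is chosen independently of those copies. So the expected cost satisfies $A(\sigma)\le9+44n\,\E\sum_kA(\sigma_k)$, and \eqref{eq:tree} applies.
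\end{proof}

\begin{lemma}\label{l:grad}
In a system of order three, let $\zeta=44n$. For every node $\sigma$ and vector $\lambda$,
\[
\E\,\Grad(\sigma,\lambda)=\nabla u(\sigma;w)^\top\lambda,\qquad\E\|\Grad(\sigma,\lambda)\|^2\le\zeta\N(\zeta)\|\lambda\|^2.
\]
The expected number of calls to the system is at most $18r\zeta\N(\zeta)^2$.
\end{lemma}
\begin{proof}
Define $M(\sigma)=(r+1)V\big(1+\E\sum_kM(\sigma_k)\big)$ recursively. We prove unbiasedness and the bound $M(\sigma)\|\lambda\|^2$ on the second moment by induction on the height.

Fix $\xi$. The map $\varphi=\nabla h_\xi(w,\cdot)^\top\lambda$ and its first two derivatives are bounded by $\Lambda\|\lambda\|$. By Lemmas~\ref{l:deb} and~\ref{l:val},
\[
\E\big[(\lambda_0,\dots,\lambda_{r(\xi)})\mid\xi\big]=\nabla h_\xi(w,u_\xi(w))^\top\lambda,\qquad
\E\Big[\sum_{k\ge0}\|\lambda_k\|^2\Bigm|\xi\Big]\le V\|\lambda\|^2.
\]
The recursive calls use fresh randomness. Given $\xi$ and the $\lambda_k$, the output therefore has mean
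\[
\lambda_0+\sum_{k\ge1}\nabla u(\sigma_k;w)^\top\lambda_k.
\]
This expression is linear in the $\lambda_k$. Its expectation is the chain rule for \eqref{eq:nested}, and equals $\nabla u(\sigma;w)^\top\lambda$.

By the Cauchy--Schwarz inequality, the second moment given $\xi$ is at most
\[
(r+1)\,\E\Big[\|\lambda_0\|^2+\sum_{k\ge1}M(\sigma_k)\|\lambda_k\|^2\Bigm|\xi\Big]\le(r+1)V\Big(1+\sum_{k\ge1}M(\sigma_k)\Big)\|\lambda\|^2.
\]
Averaging over $\xi$ completes the induction. Since $(r+1)V\le\zeta$, \eqref{eq:tree} gives $M\le\zeta\N(\zeta)$.

By Lemma~\ref{l:val}, the expected cost satisfies $A(\sigma)\le9+9r\zeta\N(\zeta)+\E\sum_kA(\sigma_k)$. Applying \eqref{eq:tree} and $\N(1)\le\N(\zeta)$ proves the last claim.
\end{proof}

We now finish the proof of Theorem~\ref{thm:red}. Let $\widehat G(w)=\Grad(\mathrm{root},1)$. Lemma~\ref{l:grad} gives the claims about $\widehat G$.

Fix $w,w'$, and put $e=w'-w$ and $\delta=J\|e\|$. If $\delta=0$, return zero. If $\delta>1$, return $\widehat G(w')-\widehat G(w)$. Its second moment is at most $4\zeta\N(\zeta)\le4\zeta\N(\zeta)J^2\|e\|^2$.

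Suppose now that $0<\delta\le1$. Regard $e$ and $\delta$ as constants, and define, for $x\in\R^d$,
\[
\tilde u(\sigma;x)=\Big(u(\sigma;x),\ \frac{u(\sigma;x+e)-u(\sigma;x)}\delta\Big).
\]
By \eqref{eq:J}, the second component has norm at most one. The second components of at most $r$ children therefore form a vector $\upsilon$ with $\|\upsilon\|^2\le r$.

Let $\chi$ be a fixed smooth function that equals one on $[0,1]$ and zero on $[2,\infty)$. Put $\kappa(\upsilon)=\chi(\|\upsilon\|^2/r)\upsilon$. Then $\tilde u$ satisfies \eqref{eq:nested} with the same samples and children, and with the maps
\[
\tilde h_\xi(x,u,\upsilon)=\Big(h_\xi(x,u),\ \frac{h_\xi(x+e,u+\delta\kappa(\upsilon))-h_\xi(x,u)}\delta\Big).
\]
With $\theta(\upsilon)=(e/\delta,\kappa(\upsilon))$, the second component of $\tilde h_\xi$ equals
\[
\int_0^1\nabla h_\xi\big((x,u)+t\delta\theta(\upsilon)\big)\,\theta(\upsilon)\,dt.
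\]
We have $\|e/\delta\|=1/J\le1$. Hence $\theta$ and its first three derivatives are bounded by $c\sqrt r$, in every dimension. Since $h_\xi$ has four bounded derivatives and $\delta\le1$, the integral and its first three derivatives are bounded by $cr^2\Lambda$. In particular, the variance condition holds for the second component.

So $\tilde u$ is a nested system of order three, with parameters $(r,cr^2\Lambda)$ and the same growth function. A value and a vector--Jacobian product of $\tilde h_\xi$ take two calls to $h_\xi$.

Let $\widehat D(w,w')$ be $\delta$ times $\Grad(\mathrm{root},(0,1))$, run on this system at $x=w$. For $c$ large enough in the definition of $z$, the value of $\zeta$ for both systems is at most $z$. By Lemma~\ref{l:grad}, $\widehat D$ has mean $\nabla F(w')-\nabla F(w)$ and second moment at most $z\N(z)J^2\|e\|^2$.

Since $2J\le z\N(z)$, the second moment is at most $C\|e\|^2$ in all cases. The expected cost is at most $36rz\N(z)^2\le C$. The last statement of the theorem follows from Lemma~\ref{l:growth}.\qed

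\section{Proof of Theorems~\ref{thm:nc} and~\ref{thm:pl}}\label{s:rates}
The arguments here are the standard single-level ones. We follow \citet{cm} for normalized steps and \citet{smvr} for stages.

By Theorem~\ref{thm:red} and Jensen's inequality, $\nabla F$ is bounded and Lipschitz, with constants that depend only on $\Lambda$. Let $L_\Phi$ be the resulting smoothness constant of $\Phi$. Enlarge $C$ so that $C\ge(L_\Phi+1)^2$ and $C\ge\|\nabla\Phi(w_0)\|^2$.

In \eqref{eq:storm}, the two new estimates are unbiased and independent given the past. For deterministic $\beta_t\in(0,1/2]$, $t\ge1$, we therefore have
\begin{equation}\label{eq:track}
\begin{gathered}
\E\|\tilde v_t-\nabla\Phi(w_t)\|^2\le E_t,\quad\text{where}\\
E_0=C,\qquad E_t=(1-\beta_t)E_{t-1}+C\beta_t^2+C\,\E\|w_t-w_{t-1}\|^2.
\end{gathered}
\end{equation}
Each iteration has expected cost $\Oh(1)$, so it remains to count iterations. We use only \eqref{eq:track} and the two lower bounds on $C$.

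\paragraph{Non-convex objectives.}
For vectors $g$ and $v$, we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Smoothness then gives
\[
\Phi(w_{t+1})\le\Phi(w_t)-\eta\|\nabla\Phi(w_t)\|+2\eta\|\tilde v_t-\nabla\Phi(w_t)\|+L_\Phi\eta^2/2.
\]
Take $\eta=\beta_t=\beta=\epsilon^2/(32C)$. Then $E_t\le C(1-\beta)^t+2C\beta$, and so
\[
\frac1T\sum_{t<T}\E\|\nabla\Phi(w_t)\|\le\frac{\Delta+4\sqrt C}{\beta T}+2\sqrt{2C\beta}+\frac{L_\Phi\beta}2.
\]
The last two terms sum to at most $3\epsilon/4$. Choosing $T=\lceil4(\Delta+4\sqrt C)/(\beta\epsilon)\rceil$ proves Theorem~\ref{thm:nc}.

\paragraph{PL objectives.}
Stage $j\ge1$ uses
\[
\beta=2^{-j},\qquad\eta=\min\big\{\sqrt{\beta/(4C)},\ \beta/(2\mu)\big\},
\]
and has $\lceil2/(\mu\eta)\rceil$ steps. Each step moves with step size $\eta$ and then updates the estimator with weight $\beta$. Since $\eta\le1/(2L_\Phi)$, smoothness gives
\[
\Phi(w_{t+1})\le\Phi(w_t)+\tfrac\eta2\|\tilde v_t-\nabla\Phi(w_t)\|^2-\tfrac\eta2\|\nabla\Phi(w_t)\|^2-\tfrac\eta4\|\tilde v_t\|^2.
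\]
Let $\Gamma_t=\E\Phi(w_t)-\inf\Phi+(\eta/\beta)E_t$. Combine the last inequality with \eqref{eq:track} and the PL condition. Since $C\eta^3/\beta\le\eta/4$ and $\mu\eta\le\beta/2$, we obtain
\[
\Gamma_{t+1}\le(1-\mu\eta)\Gamma_t+C\eta\beta.
\]
A stage that starts with $\Gamma\le6C\beta/\mu$ thus ends with $\Gamma\le(6e^{-2}+1)C\beta/\mu\le2C\beta/\mu$. Halving $\beta$ multiplies $\eta/\beta$ by at most $\sqrt2$, and $4\sqrt2\le6$. So the starting condition holds again in the next stage. It holds in the first stage because $\Gamma_0\le(\|\nabla\Phi(w_0)\|^2+C)/(2\mu)\le C/\mu$.

Stop after the first stage with $\beta\le\mu\epsilon/(2C)$. The stage lengths are $\Oh(1/\beta+1/(\mu\sqrt\beta))$. Summing the two geometric series gives the stated bound.

\paragraph{Convex objectives.}
Add $\frac\mu2\|w-w_0\|^2$ to $\Psi$, with $\mu=\epsilon/R^2\le1$. The new objective is $\mu$-strongly convex and $(L_\Phi+1)$-smooth, and its gradient at $w_0$ is unchanged. An $(\epsilon/2)$-optimal point for it is $\epsilon$-optimal for $\Phi$. The PL bound becomes $\Oh((R^2+R^3)/\epsilon^2)$.\qed

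\section{Proof of Theorem~\ref{thm:mss}}
The weights $\pi_j$ sum to one. Assumption~\ref{a:mss} and $3\sqrt2\le5$ give
\begin{equation}\label{eq:hj}
\|h_j(z;\xi)\|_2\le a\pi_j,\qquad\|h_j(z;\xi)-h_j(z';\xi)\|_2\le a\pi_j\|z-z'\|.
\end{equation}
In particular, $h_j$ is $a\pi_j$-Lipschitz. We use the discrete Gronwall inequality: if $d_k\le\alpha+a\sum_{j<k}\pi_jd_j$ for all $k$, then $d_k\le e^a\alpha$. Applied to \eqref{eq:volterra}, it shows that $\nabla F$ is $Ge^a$-Lipschitz. Also $\|\nabla F\|\le G$. By Appendix~\ref{s:rates}, it suffices to prove \eqref{eq:track}.

Let $e_k^t=\hat h_k^t-h_k(\hat z_k^t)$. Then $e_k^t=(1-\beta_t)e_k^{t-1}+\nu_k^t$, where $\nu_k^t$ is the scaled Poisson sum in \eqref{eq:ls} minus its conditional mean. The $\nu_k^t$ are martingale differences in the lexicographic order on $(t,k)$. Define
\[
V_t=\sum_k\E\|e_k^t\|^2,\qquad W_t=\sum_k\E\|\nu_k^t\|^2.
\]
Both are finite by \eqref{eq:hj}. The $\beta_t$ and $B_{kj}$ are deterministic, so orthogonality gives
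\begin{gather*}
V_t=(1-\beta_t)^2V_{t-1}+W_t,\qquad\E\Big\|\sum_{j<k}B_{kj}e_j^t\Big\|^2\le V_t,\\
\E\Big\|\sum_{j<k}B_{kj}(e_j^t-e_j^{t-1})\Big\|^2\le\beta_t^2V_{t-1}+W_t.
\end{gather*}
We have $\hat z_k^t=A_kw_t+\sum_{j<k}B_{kj}(h_j(\hat z_j^t)+e_j^t)$. Compare this identity first with \eqref{eq:volterra}, and then with the same identity at time $t-1$. Gronwall's inequality, applied to the norms $\|\cdot\|_2$, yields
\begin{align}
\|\hat z_k^t-z_k(w_t)\|_2^2&\le e^{2a}V_t,\label{eq:err}\\
Z_t:=\max_k\|\hat z_k^t-\hat z_k^{t-1}\|_2^2&\le2e^{2a}\big(\E\|w_t-w_{t-1}\|^2+\beta_t^2V_{t-1}+W_t\big).\label{eq:move}
\end{align}
A sum of Poisson$(\varsigma)$ many independent copies of $S$, divided by $\varsigma$, has variance $\E\|S\|^2/\varsigma$. By \eqref{eq:hj}, we get $V_0\le a^2/b\le1$ and
\[
W_t\le\frac{2a^2}b(Z_t+\beta_t^2)=\frac{Z_t+\beta_t^2}{4e^{2a}}.
\]
Substituting \eqref{eq:move} and rearranging gives $W_t\le\E\|w_t-w_{t-1}\|^2+\beta_t^2V_{t-1}+\beta_t^2$. For $\beta_t\le1/2$ we have $(1-\beta_t)^2+\beta_t^2\le1-\beta_t$, so
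\[
V_t\le(1-\beta_t)V_{t-1}+\beta_t^2+\E\|w_t-w_{t-1}\|^2.
\]
Together with \eqref{eq:err} for $k=M+1$, this proves \eqref{eq:track} for every $C\ge G^2e^{2a}$.\qed

\section{Proof of Theorem~\ref{thm:low}}
The notation in this section is local. Let $n=\lfloor1/\epsilon^2\rfloor$ and $T=\lfloor1/\epsilon\rfloor$. The variable is $w=(w_1,\dots,w_T)\in(\R^m)^T$ with $m$ large, and the initial point is zero.

For each $t$, draw an independent, uniformly random orthonormal frame $u_{1,t},\dots,u_{n,t}$ in $\R^m$. Put $\theta_t=n^{-1/2}\sum_ku_{k,t}$. Let $\gamma(x)=\sqrt{1+\|x\|^2}$ and $\rho=\nabla\gamma$. Let $\psi=\chi^8$, where $\chi$ is smooth and nondecreasing, equal to zero on $(-\infty,1/8]$ and to one on $[1/4,\infty)$. Define
\[
\alpha_t=\langle\theta_t,\rho(w_t)\rangle\in(-1,1),\qquad p_0=1,\quad p_t=\psi(\alpha_t),\qquad\omega_t=p_{t-1}\prod_{s=t}^T(1-p_s),
\]
and
\[
H=-\sum_{t=1}^Tp_{t-1}(1+\alpha_t),\qquad Q=\sum_{t=1}^T\gamma(w_t),\qquad
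H_k=H-\sum_{t=1}^T\omega_t\big\langle\sqrt n\,u_{k,t}-\theta_t,\rho(w_t)\big\rangle.
\]
The average of $H_1,\dots,H_n$ is $H$. The objective is $F=20\epsilon(H+Q)$. Since $-2T\le H\le0$ and $Q$ is minimized at zero, the initial gap is at most $40$.

\begin{lemma}\label{l:big}
If $\alpha_T<1/4$, then $\|\nabla F(w)\|\ge4\epsilon$.
\end{lemma}
\begin{proof}
Let $t$ be the first index with $\alpha:=\alpha_t<1/4$. Then $p_{t-1}=1$, and so $\kappa:=-\partial H/\partial\alpha_t\ge1$. Write $s=1/\gamma(w_t)\in(0,1]$ and $\rho=\rho(w_t)$, so that $\|\rho\|^2=1-s^2$. Block $t$ of $\nabla(H+Q)$ is $\rho-\kappa s(\theta_t-\alpha\rho)$. Its inner product with $\rho-\theta_t$ is
\[
\kappa s(1-\alpha^2-\alpha s^2)+1-s^2-\alpha\ \ge\ 1-s\alpha^2-\alpha(1+s^3)\ \ge\ \tfrac7{16}.
\]
The first step uses $1-\alpha^2-\alpha s^2\ge0$ and $s\ge s^2$. For the second, consider $\alpha\le0$ and $0<\alpha<1/4$ separately. Since $\|\rho-\theta_t\|\le2$, the block has norm at least $1/5$.
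\end{proof}

\begin{lemma}\label{l:reg}
The values of $\epsilon H_k$, and the derivatives of orders one to four of $\epsilon H_k$ and $\epsilon Q$, are bounded by an absolute constant.
\end{lemma}
\begin{proof}
By polarization, it suffices to differentiate along a unit vector $v=(v_1,\dots,v_T)$. The derivatives of $\gamma$ of each positive order have dimension-free bounds. So the $j$th derivative of term $t$ of $H$ or $Q$ is at most $c(\|v_{t-1}\|+\|v_t\|)^j$, with $v_0=0$. These bounds sum to at most $c\sqrt T$ for $j=1$, and to at most $c$ for $2\le j\le4$.

The inner products in $H_k$ and their derivatives are at most $c\sqrt n$. It remains to show that $\sum_t|\omega_t^{(j)}|\le c$ for $0\le j\le4$.

Consider independent trials $0,\dots,T$ with success probabilities $p_s$. Then $\omega_t$ is the probability that the last success is trial $t-1$. This settles $j=0$. Each $\omega_t$ is affine in each $p_s$. For nonempty $S\subseteq\{1,\dots,T\}$, the mixed partial derivative in $(p_s)_{s\in S}$ satisfies
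\[
\sum_t|\partial_S\omega_t|\le2^{|S|}P_S,\qquad P_S=\prod_{s>\min S,\ s\notin S}(1-p_s).
\]
Indeed, $\partial_S$ is an alternating sum over the outcomes of the trials in $S$. Its terms cancel in pairs whenever a trial outside $S$ and later than $\min S$ succeeds.

Since $\psi=\chi^8$, we have $|p_s^{(j)}|\le c\sqrt{p_s}\,\|v_s\|$ for $1\le j\le4$. By the product rule and the Cauchy--Schwarz inequality,
\[
\sum_t|\omega_t^{(j)}|\le c\sum_{i=1}^j\sum_{|S|=i}P_S\prod_{s\in S}\sqrt{p_s}\,\|v_s\|
\le c\sum_{i=1}^j\Big(\sum_{|S|=i}P_S\prod_{s\in S}p_s\Big)^{1/2}\Big(\sum_{|S|=i}\prod_{s\in S}\|v_s\|^2\Big)^{1/2}.
\]
The second factor is at most one. So is the first, because $P_S\prod_{s\in S}p_s$ is the probability that $S$ is the set of the last $i$ successes.
\end{proof}

We can now realize $F$ in the two required ways.
\begin{itemize}
\item For any $K$, take $g_i=0$ and $f(\cdot;\xi)=20\epsilon(H_\xi+Q)$ in \eqref{eq:one}, with $\xi$ uniform on $\{1,\dots,n\}$.
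\item For $K\ge n$, let $K'=n\lfloor K/n\rfloor\ge K/2$. In \eqref{eq:model}, take a scalar state, $g_0=0$, $q_i=0$ and $f=x+20\epsilon Q(w)$. Let $g_i=20\epsilon(K/K')H_{1+(i\bmod n)}(w)$ for $1\le i\le K'$, and $g_i=0$ for $i>K'$.
\end{itemize}
By Lemma~\ref{l:reg}, the assumptions hold with an absolute constant $\Lambda$. In both cases, an oracle call can be simulated by one query that returns $H_k$ and $\nabla H_k$ at a chosen index and point. We bound the number of such queries, and count the output as one more query.

Suppose that $\alpha_s<1/8$ for all $s\ge t$. Near such a point, $p_s=0$ for all $s\ge t$. The terms of $H_k$ with index $t$ then add up to
\[
-p_{t-1}\big(1+\sqrt n\,\langle u_{k,t},\rho(w_t)\rangle\big),
\]
and the later terms vanish. So $H_k$ agrees locally with a function $H_k^{[t]}$ that depends only on the frames $1,\dots,t-1$ and on the single vector $u_{k,t}$.

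Split the first $T\tau$ queries into $T$ stages of $\tau=\lceil n/256\rceil$ queries. Consider the experiment that answers with $H_k^{[t]}$ in stage $t$. Before a query in this stage, condition on the algorithm's randomness, the earlier frames, and the revealed vectors of frame $t$.

At most $n/256$ vectors of frame $t$ have been revealed, so their contribution to $\theta_t$ has norm at most $1/16$. The rest of $\theta_t$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $m-n$. For $s>t$, the vector $\theta_s$ is uniform on the unit sphere. By Chebyshev's inequality, the query has $\alpha_s\ge1/8$ with probability at most $256/(m-n)$, for each $s\ge t$.

Choose $m$ so that $256T^2\tau/(m-n)\le1/4$. With probability at least $3/4$, none of these events occurs. By induction on the queries, the experiment then coincides with the real interaction, and all of the first $T\tau$ queries have $\alpha_T<1/8$.

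Suppose that the complexity is at most $T\tau/4$ on every instance. By Markov's inequality, the algorithm makes fewer than $T\tau$ calls with probability at least $3/4$. So its output has $\alpha_T<1/8$ with probability at least $1/2$. Lemma~\ref{l:big} gives $\E\|\nabla F\|\ge2\epsilon$ on average over the frames, and hence for some fixed instance. This is a contradiction. Since $T\tau/4\ge c/\epsilon^3$, the theorem follows.\qed

\end{document}
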